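# A Cube-Root Cheeger Inequality for Biased Conductance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cheeger's inequality is the standard guarantee for spectral clustering, and it concerns a random walk started from its stationary distribution. Tensor spectral co-clustering starts the walk from a different distribution and scores a cut by its *biased conductance*, the larger of the two exit probabilities. We prove a Cheeger inequality for this measure. Suppose that one step of the walk increases the probability of each state by a factor of at most $1+\delta$. If some cut has biased conductance $\phi$, then a randomized polynomial-time algorithm finds a cut with biased conductance $O(\sqrt{\phi}+(\delta\phi)^{1/3})$. PageRank, spacey, and super-spacey distributions satisfy the condition with $\delta=(1-\alpha)/\alpha$. Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the bound is optimal up to an absolute constant for every $0\le\delta\le1$, even for reversible chains. Under the same assumptions, if $\delta$ is unrestricted, no polynomial-time algorithm can guarantee a fixed value below $1/2$, however small the promised optimum.

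## 1. INTRODUCTION

A good cluster is a set that a random walk rarely leaves. When the walk starts from its stationary distribution, this idea leads to conductance, and Cheeger's inequality turns it into an algorithm. If some cut has conductance $\phi$, a sweep over an eigenvector finds one with conductance $O(\sqrt\phi)$, regardless of the size of the graph [10, 11].

For directed and higher-order data, the stationary distribution is often a poor choice, since it may concentrate on a few sinks. The General Tensor Spectral Co-clustering (GTSC) method of Wu, Benson, and Gleich [24] starts instead from the limiting distribution of a super-spacey random surfer. They call the resulting measure biased conductance, and they minimize it with an eigenvector that they describe as a heuristic. Up to a factor of two, the same measure is the normalized cut of a directed graph with out-degree volumes [15].

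Existing Cheeger inequalities say little about this measure. Let $\delta$ be the largest relative increase in the probability of a state after one step. Symmetrizing the walk gives the guarantee $O(\sqrt{\phi+\delta})$, which does not tend to zero with $\phi$. The inequalities for non-Eulerian directed graphs [13, 25] control only the smaller of the two flows across a cut.

In this paper we determine, up to constants, the guarantee that replaces Cheeger's when $\delta\le1$. The upper bound is unconditional. The lower bound uses the hypothesis under which the classical inequality is known to be optimal [20]. The exponent is $1/2$ at stationarity and falls to $1/3$ for every fixed $\delta>0$.

The paper makes the following contributions:

- We bound biased conductance from both sides by a quantity computable in polynomial time, for every finite chain and positive starting distribution (Section 3, Theorem 3.2).
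- We give a randomized polynomial-time algorithm with the guarantee $O(\sqrt\phi+(\delta\phi)^{1/3})$ (Section 4, Theorem 4.1).
- Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we prove a matching lower bound for all $0\le\delta\le1$. We also rule out any guarantee that depends on $\phi$ alone and tends to zero with it (Section 5, Theorems 5.1 and 5.2).
- We apply these results to tensors, PageRank, and directed normalized cuts (Section 6).

## 2. CONDUCTANCE AWAY FROM STATIONARITY

We begin with the definitions and with what an ordinary sweep cut achieves. It handles cuts with two large sides. Section 3 treats the rest.

### 2.1 Preliminaries and Notation

Let $P$ be a column-stochastic matrix on $n\ge2$ states, and let $p$ be a positive probability vector. Draw $X_0$ from $p$ and obtain $X_1$ by one step of $P$. The *flow* from $i$ to $j$ is
$$Q_{ij}=\Pr(X_0=i,\ X_1=j)=p_iP_{ji}.$$
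For a set $S$, we call $p(S)=\sum_{i\in S}p_i$ its *mass* and write
$$\operatorname{out}(S)=\sum_{i\in S,\,j\in\bar S}Q_{ij},\qquad \operatorname{in}(S)=\operatorname{out}(\bar S).$$
The *exit probability* of $S$ is $\operatorname{out}(S)/p(S)$. The standard normal distribution function is $\Phi$.

### 2.2 Biased Conductance and Drift

**Biased Conductance [24].** For a nonempty proper subset $S$,
$$\phi_p(S)=\max\left\{\frac{\operatorname{out}(S)}{p(S)},\ \frac{\operatorname{out}(\bar S)}{p(\bar S)}\right\},\qquad \phi_{opt}=\min_S\phi_p(S).$$

We measure the failure of stationarity by the *drift* $\delta$ and the *drift profile* $\Delta$:
$$\delta=\max_i\frac{(Pp)_i}{p_i}-1,\qquad \Delta(s)=\max_{p(S)\le s}\big[(Pp)(S)-p(S)\big].$$
Thus $\Delta(s)\le\delta s$, and $\delta=0$ exactly when $p$ is stationary. Since $\operatorname{in}(S)-\operatorname{out}(S)=(Pp)(S)-p(S)$, we have
$$\phi_p(S)\le\frac{\operatorname{out}(S)}{p(S)}+2\Delta(p(S))\qquad\text{whenever }0<p(S)\le\tfrac12. \tag{1}$$

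### 2.3 Sweep Cuts on the Symmetrized Flow

To *sweep* a vector is to sort the states by it and return the proper prefix of least biased conductance.

Consider the undirected graph with weights $Q+Q^T$. Let $\lambda$ be the second smallest eigenvalue of its normalized Laplacian. The classical Cheeger inequality [10] says that every cut in this graph has conductance at least $\lambda/2$, and that some prefix in the order of the Fiedler vector has conductance at most $\sqrt{2\lambda}$.

**Lemma 2.1.** *Sweeping this Fiedler vector gives biased conductance at most $4\sqrt{2\lambda}$. If both sides of a cut $S$ have mass at least $\gamma$, then $\gamma\lambda/2\le\phi_p(S)$.*

*Proof.* In the symmetrized graph, $\operatorname{cut}(S)=\operatorname{out}(S)+\operatorname{in}(S)\le\phi_p(S)$, and
$$p(S)\le\operatorname{vol}(S)\le2p(S)+\operatorname{cut}(S).$$
The lower bound on the volume gives the second claim. If $S$ has conductance $h\le1/2$, the upper bound gives $\operatorname{cut}(S)\le4h\,p(S)$, and likewise for $\bar S$. Hence $\phi_p(S)\le4h$, which is also true when $h>1/2$. ∎

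For $p(S)\le1/2$ we also have $\operatorname{cut}(S)\le(2\phi_p(S)+\delta)p(S)$. This yields the $O(\sqrt{\phi_{opt}+\delta})$ guarantee mentioned in the introduction.

## 3. A CHEEGER INEQUALITY FOR BIASED CONDUCTANCE

A small set can have tiny biased conductance while receiving flow comparable to its own mass. Such a set has large conductance after symmetrization. By (1), we can instead search for a set that is small and has a low exit probability.

### 3.1 A Relaxation for Small Sets

Assign a vector $u_i\in\mathbb R^n$ to each state, and put
$$w_i=\|u_i\|^2,\qquad d_{ij}=\langle u_i,u_i-u_j\rangle.$$
For $\gamma>0$, let $\sigma_\gamma$ be the value of the semidefinite program
$$
\begin{aligned}
\text{minimize}\quad&\textstyle\sum_{i,j}Q_{ij}d_{ij}\\
\text{subject to}\quad&\textstyle\sum_ip_iw_i=1,\\
&0\le\langle u_i,u_j\rangle\le w_i&&\text{for all }i,j,\\
&\textstyle\sum_jp_j\langle u_i,u_j\rangle\le\gamma w_i&&\text{for all }i.
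\end{aligned}\tag{2}
$$
We set $\sigma_\gamma=\infty$ if the program is infeasible. Assigning one common vector of squared length $1/p(S)$ to the states of $S$, and zero to the others, shows that
$$\sigma_\gamma\le\operatorname{out}(S)/p(S)\qquad\text{whenever }0<p(S)\le\gamma. \tag{3}$$

### 3.2 Rounding with a Planar Projection

The level sets of $w$ have little outgoing flow on average, but they may all be too large. We split them with a small random perturbation. Let $G$ be a $2\times n$ matrix of independent standard normals, and define
$$z_i=\|u_i\|^2-\eta\,\|Gu_i\|^2. \tag{4}$$
An edge with $d_{ij}=0$ may join distant vectors. In that case $w_j-w_i=\|u_i-u_j\|^2$, and this increase protects the edge from the perturbation.

**Lemma 3.1.** *Let $0<\gamma\le1/16$ and $0<\eta\le1/4$. Take a feasible solution of (2) with value at most $\eta^2\gamma$. At least one of the following holds.*

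1. *Some set $\{i:w_i>t\}$ has mass in $(0,2\gamma]$ and exit probability at most $\eta$.*
2. *For some $t$, with probability at least $1/8$, the set $\{i:z_i>t\}$ has mass in $(0,8\gamma)$ and exit probability at most $96\eta$.*

(The proof is in Appendix A.)

### 3.3 The Inequality

**Theorem 3.2.** *For every chain $P$, every positive distribution $p$, and every $0<\gamma\le1/16$, the quantity $\Lambda_\gamma=\min\{\gamma\lambda/2,\ \sigma_\gamma\}$ satisfies*
$$\Lambda_\gamma\ \le\ \phi_{opt}\ \le\ 96\sqrt{\Lambda_\gamma/\gamma}+2\Delta(8\gamma).$$

*Proof.* If one side of an optimal cut has mass at most $\gamma$, the lower bound follows from (3). Otherwise it follows from Lemma 2.1.

If $\Lambda_\gamma=\gamma\lambda/2$, Lemma 2.1 also gives the upper bound. If $\Lambda_\gamma=\sigma_\gamma$, take any $\eta>\sqrt{\sigma_\gamma/\gamma}$. Lemma 3.1 and (1) give $\phi_{opt}\le96\eta+2\Delta(8\gamma)$, a bound that is trivial when $\eta>1/4$. Now let $\eta$ decrease to $\sqrt{\sigma_\gamma/\gamma}$. ∎

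The last term is at most $16\delta\gamma$. Balancing it against the first term produces the cube root.

## 4. THE ALGORITHM

We now combine the two kinds of sweep into an algorithm that needs neither $\delta$ nor $\phi_{opt}$ as input.

### 4.1 Sweep Cuts at Every Scale

Let $Q_{\min}$ be the smallest positive flow.

> **Algorithm 1: Biased conductance partitioning**
>
> **Require:** A chain $P$ and a positive distribution $p$.
>
> 1. Sweep the Fiedler vector of the graph $Q+Q^T$.
> 2. For $\gamma=1/16,1/32,\dots$, while $\gamma\ge\min_ip_i$:
>    - Solve (2) and set $\eta=\sqrt{\max\{\sigma_\gamma,Q_{\min}\}/\gamma}$.
>    - Sweep $w$.
>    - Sweep $\lceil8\ln n\rceil$ independent copies of the vector $z$ in (4).
> 3. **Return** the best cut found.

**Theorem 4.1.** *For every chain and positive distribution with drift $\delta$, Algorithm 1 returns, with probability at least $1-1/n$, a cut $S$ with*
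$$\phi_p(S)\le544\sqrt{\phi_{opt}}+152\,(\delta\,\phi_{opt})^{1/3}.$$

*Proof.* Write $\phi=\phi_{opt}$. If $\phi=0$, then $\lambda=0$ and step 1 succeeds. Otherwise $\phi\ge Q_{\min}$. Let
$$\gamma_*=\min\{1/16,\ (\phi/\delta^2)^{1/3}\},$$
with $\gamma_*=1/16$ if $\delta=0$. Let $\gamma$ be the power of two in $(\gamma_*/2,\gamma_*]$.

If both sides of an optimal cut have mass greater than $\gamma$, step 1 achieves $8\sqrt{\phi/\gamma}$. Otherwise the loop reaches $\gamma$, and (3) gives $\eta\le\sqrt{\phi/\gamma}$. By Lemma 3.1 and (1), except with probability $(7/8)^{8\ln n}\le1/n$,
$$\phi_p(S)\le96\sqrt{\phi/\gamma}+16\delta\gamma .$$
(This is trivial if $\eta>1/4$.) Finally, $\sqrt{\phi/\gamma}\le\sqrt2\max\{4\sqrt\phi,(\delta\phi)^{1/3}\}$ and $\delta\gamma\le(\delta\phi)^{1/3}$. ∎

### 4.2 Computational Complexity

The algorithm computes one eigenvector and solves $O(\log(1/\min_ip_i))$ semidefinite programs, each with $O(n^2)$ constraints. It therefore runs in time polynomial in the input length. As is customary, we describe these computations and the Gaussian sampling in exact arithmetic. We have not optimized the constants, and we do not obtain the nearly linear running time reported for GTSC.

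## 5. HARD INSTANCES

We next show that, under a standard hypothesis, every polynomial-time algorithm loses a cube root.

### 5.1 The Lower Bounds

**Small-Set Expansion Hypothesis (SSEH) [18].** For every $\nu>0$ there is $\beta>0$ such that it is NP-hard to distinguish the following cases for the random walk on a regular undirected graph with vertex set $V$, started uniformly.

- **Yes:** some set of size $\beta|V|$ has exit probability at most $\nu$.
- **No:** every set of size $\beta|V|$ has exit probability at least $1-\nu$.

We say that an algorithm *achieves $(\phi,\psi)$* on a class of inputs if, on each input in the class with $\phi_{opt}\le\phi$, it finds a cut with biased conductance at most $\psi$ with probability at least $1/2$.

**Theorem 5.1.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an absolute constant $c>0$ such that, for all $\delta\in[0,1]$ and $\phi\in(0,1)$, no randomized polynomial-time algorithm achieves*
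$$\big(\phi,\ c(\sqrt\phi+(\delta\phi)^{1/3})\big)$$
*on inputs with reversible $P$ and drift at most $\delta$.*

**Theorem 5.2.** *Under the same assumptions, for every $s\in(0,1/4)$, no randomized polynomial-time algorithm achieves $(s,\ 1/2-2s)$ on inputs with reversible $P$ and unrestricted drift.*

Here reversibility refers to the chain's own stationary distribution, so $P$ is the random walk on a weighted undirected graph.

### 5.2 Layered Chains

Both theorems use chains whose states lie in levels $0,\dots,L$. A walker in level $j\ge1$ either stays where it is or moves to level $j-1$. A walker in level 0 moves within that level.

A *template* consists of $L$ and the following rational numbers:

- positive level masses $m_0,\dots,m_L$ that sum to one;
- a probability $r\in(0,1]$ of changing level;
- a squared correlation $\rho^2\in(0,1)$ between levels;
- a noise rate $\varepsilon\in(0,1]$ within level 0.

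Define
$$\delta_0=\max_{j<L}\frac{r\,m_{j+1}}{m_j},\qquad \phi_0=\frac{m_0\,\varepsilon}{\sum_jm_j\rho^{2j}},$$
with $\delta_0=0$ if $L=0$. For independent standard normals $Z,Z'$, let
$$E_\varrho(a,b)=\Pr\big(Z\le\Phi^{-1}(a),\ \ \varrho Z+\sqrt{1-\varrho^2}\,Z'>\Phi^{-1}(b)\big).$$
For a set occupying a fraction $a_j$ of level $j$, the Gaussian analogue of its outgoing flow is
$$\mathcal E(a)=m_0E_{1-\varepsilon}(a_0,a_0)+r\sum_{j=1}^Lm_jE_\rho(a_j,a_{j-1}).$$

**Proposition 5.3.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Suppose that a template satisfies*
$$\mathcal E(a)\ge\psi\sum_jm_ja_j\qquad\text{for all }a\in[0,1]^{L+1}\text{ with }a_0\le\tfrac12. \tag{5}$$
*Then for all $\phi>\phi_0$ and $\psi'<\psi$, no randomized polynomial-time algorithm achieves $(\phi,\psi')$ on inputs with reversible $P$ and drift at most $\delta_0$.*

(The proof is in Appendix B.) To verify (5), we use the fact that $\Phi(t-s)/\Phi(t)$ is increasing in $t$ for $s>0$, because $\Phi$ is log-concave.

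### 5.3 Bounded Drift

In the first template, the level masses double. The planted cut pays for its boundary in the lightest level and collects mass from all levels. In a No instance, a set must shrink at each level to avoid a large boundary, so it cannot collect this mass.

*Proof of Theorem 5.1.* The letter $c$ denotes positive absolute constants. After decreasing $\delta$ and $\phi$ by at most a factor of two, we may assume that they are rational. Put $\phi_1=\phi/4000$. Let $L$ be the largest nonnegative integer with $8^L\phi_1\le\delta^2$, or zero if there is none. Set
$$m_j=\frac{2^j}{2^{L+1}-1},\qquad r=\frac\delta2,\qquad\rho^2=1-\frac8{L+16},\qquad\varepsilon=2^L\phi_1.$$
When $L=0$, the value of $r$ plays no role and we take $r=1$.

Then $\delta_0\le\delta$. Since $m_0\le2^{-L}$ and $\rho^{2L}\ge e^{-8}$, we have $\phi_0\le e^8\phi_1<\phi$. The choice of $L$ gives
$$\sqrt\varepsilon\ge c\big(\sqrt\phi+(\delta\phi)^{1/3}\big),\qquad\text{and}\qquad\sqrt\varepsilon\le\delta2^{-L}\ \text{ if }L\ge1.$$
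It remains to prove (5) with $\psi=c\sqrt\varepsilon$. We need two estimates.

First let $0<a\le1/2$ and $t=\Phi^{-1}(a)\le0$. The event defining $E_{1-\varepsilon}(a,a)$ occurs whenever $Z\in[t-\sqrt\varepsilon,t]$ and $Z'>1$. The interval has probability at least $a(1-2\Phi(-\sqrt\varepsilon))$. Therefore
$$E_{1-\varepsilon}(a,a)\ge c\sqrt\varepsilon\,a. \tag{6}$$
This settles the case $L=0$.

Next let $0<b\le3/4$ and $t=\Phi^{-1}(b/4)<0$. Since $\Phi^{-1}(b)<1$ and $\Phi(-1)/\Phi(1)<1/4$, we have $\Phi^{-1}(b)\le t+2$. The event defining $E_\rho(a,b)$ occurs whenever $t\le Z\le\Phi^{-1}(a)$ and $\sqrt{1-\rho^2}\,Z'>2$. Using $\Phi(-s)\ge ce^{-s^2}$, we get
$$E_\rho(a,b)\ge(a-b/4)_+\,\Phi\big(-\sqrt{L/2+8}\big)\ge c\,2^{-L}(a-b/4)_+. \tag{7}$$
Estimate (6) is immediate for $a=0$, and (7) is immediate for $b=0$.

Now suppose that some $a_j$ exceeds $3/4$. Because $E_\rho(a,b)\ge(a-b)_+$ and $a_0\le1/2$, we have $\sum_jE_\rho(a_j,a_{j-1})\ge1/4$. Also $rm_j\ge\sqrt\varepsilon/2$ for $j\ge1$. Thus $\mathcal E(a)\ge\sqrt\varepsilon/8$, which implies (5).

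Otherwise (7) applies at every level. Together with (6) and $m_j=2m_{j-1}$, it gives
$$\mathcal E(a)\ge c\sqrt\varepsilon\Big[m_0a_0+\sum_{j=1}^L\big(m_ja_j-\tfrac12m_{j-1}a_{j-1}\big)\Big]\ge\frac c2\sqrt\varepsilon\sum_{j=0}^Lm_ja_j.\qquad∎$$

### 5.4 Unbounded Drift

*Proof of Theorem 5.2.* By decreasing $s$, we may assume that it is rational. Choose a rational $\rho\le1/2$ so small that $\Phi(-s/\rho)\le s^2\rho^2/4$. Take $L=1$, $r=\varepsilon=1$, and $m_0=s\rho^2/4$. Then $\phi_0\le s/2$.

Let $0<a_0\le1/2$ and $t=\Phi^{-1}(a_0)$. We have $E_0(a_0,a_0)\ge a_0/2$. If $Z\ge t-s/\rho$, then $\rho Z\ge t-s$, so $\rho Z+\sqrt{1-\rho^2}\,Z'$ exceeds $t$ with conditional probability at least $1/2-s$. Moreover $\Pr(Z<t-s/\rho)\le2a_0\Phi(-s/\rho)$. Hence
$$\mathcal E(a)\ge\tfrac12m_0a_0+(\tfrac12-s)m_1a_1-a_0\Phi(-s/\rho)\ge(\tfrac12-s)(m_0a_0+m_1a_1).$$
The case $a_0=0$ is immediate. Thus (5) holds with $\psi=1/2-s$. ∎

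## 6. TENSORS AND DIRECTED GRAPHS

### 6.1 Super-spacey Distributions and PageRank

Let $\underline P$ be a nonnegative square three-mode tensor whose nonzero columns sum to one. Write $\underline P[x]_{ij}=\sum_k\underline P_{ijk}x_k$, and let $e$ be the all-ones vector. For $0<\alpha<1$ and a positive teleportation vector $v$, a super-spacey distribution [24] is a probability vector $x$ satisfying
$$x=\alpha\tilde Px+(1-\alpha)v,\qquad\tilde P=\underline P[x]+x\,(e^T-e^T\underline P[x]).$$
The pair $(\tilde P,x)$ has drift at most $(1-\alpha)/\alpha$. Given any solution $x$, Algorithm 1 therefore achieves
$$\phi_x(S)=O\Big(\sqrt{\phi_{opt}}+\big(\tfrac{1-\alpha}{\alpha}\,\phi_{opt}\big)^{1/3}\Big). \tag{8}$$
The same argument covers any number of modes, the spacey surfer [7], and ordinary PageRank.

Conversely, if $(P,p)$ has drift at most $(1-\alpha)/\alpha$, then $p$ is the PageRank vector for $v=(p-\alpha Pp)/(1-\alpha)$. So, under the assumptions of Theorem 5.1, (8) is optimal for rational $\alpha\in[1/2,1)$ when $v$ is part of the input. This holds already for symmetric two-mode tensors. We do not prove it for uniform $v$.

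### 6.2 Symmetric Three-mode Tensors

For symmetric three-mode tensors, it matters whether the surfer's jumps into its history count as crossing the cut.

**Observation 1.** *If $\underline P_{ijk}=\underline P_{ikj}$ and $\alpha=0.8$, every cut of $(\tilde P,x)$ has biased conductance at least $0.21$.*

*Proof.* Replace each zero column of $\underline P$ by $x$. The resulting tensor is symmetric in $j,k$, and its contraction with $x$ is $\tilde P$. Let $\mu=x(S)\le1/2$. For $j\in S$ and $k\in\bar S$, the next state lies across the cut from exactly one of them. Thus
$$\phi_x(S)\ge\operatorname{out}(S)+\operatorname{in}(S)\ge\mu(1-\mu).$$
Since $\operatorname{in}(S)-\operatorname{out}(S)\le\mu/4$, we also have $\phi_x(S)\ge(3/4-\mu)/2$. Use the first bound for $\mu\ge0.3$ and the second otherwise. ∎

So (8) is uninformative in this case. The floor disappears if we count only transitions recorded in the tensor, with flows $x_j\underline P[x]_{ij}$ and masses $x$. This uses the matrix that [24, Algorithm 1] passes to its sweep cut. Call the resulting measure $\phi'$.

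Let $D>0$ bound the column sums of $\underline P[x]$ and the ratios $(\underline P[x]x)_i/x_i$. The value $D=1/\alpha$ always works. Adding loops to $\underline P[x]/D$ gives a stochastic matrix with drift at most 1 and biased conductance $\phi'/D$. Theorem 4.1 then finds a cut with
$$\phi'(S)=O\big((D^2\phi'_{opt})^{1/3}\big).$$

### 6.3 Directed Normalized Cuts

Consider a directed graph with positive out-degrees, and take $p$ proportional to them. The normalized cut is the sum of the two exit probabilities, so it lies between $\phi_p(S)$ and $2\phi_p(S)$. Here $1+\delta$ is the largest ratio of in-degree to out-degree. Theorem 4.1 gives a cube-root guarantee when this ratio is bounded. Under its assumptions, Theorem 5.2 excludes any vanishing guarantee in terms of the optimum alone for general directed graphs.

## 7. RELATED WORK

Cheeger inequalities for non-reversible chains have mostly been studied at stationarity [9, 11, 14, 21]. Andersen, Chung, and Lang [2] handle directed graphs through the PageRank chain, in which teleportation counts toward the cut. Yoshida [25] and Lau, Tung, and Wang [13] treat general directed graphs, with $\min\{\operatorname{out}(S),\operatorname{in}(S)\}$ as the numerator. Meilă and Pentney [15] give a spectral lower bound for weighted directed cuts. Dellnitz and Junge [12] study almost invariant sets of dynamical systems, a closely related notion. Trevisan [22] asks when Cheeger-type guarantees exist for non-uniform sparsest cut. For higher-order data, tensor spectral clustering [5] preceded GTSC, and the motif Cheeger inequality [6] works through an undirected graph. We know of no earlier dimension-free guarantee for biased conductance that vanishes with the optimum at fixed positive drift.

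Our relaxation combines the directed distances used by Agarwal et al. [1] with spreading constraints from small-set expansion [4, 19]. Perturbing a deterministic score slightly, so that directed constraints survive rounding, is an idea from the Max 2-SAT algorithm of Charikar, Makarychev, and Makarychev [8]. The quadratic score (4) lets us control the size of the set as well, with no logarithmic loss.

Our reduction builds on that of Raghavendra, Steurer, and Tulsiani [20], and the case $\delta=0$ of Theorem 5.1 is essentially their result. The subsampling of coordinates comes from their work, and the exchangeability argument in Appendix B.3 goes back to [18]. We also use Mossel's Gaussian bound [16], which extends the Majority Is Stablest theorem [17]. The new element is the sequence of nested levels, which changes the exponent.

## 8. CONCLUSION

Biased conductance has a dimension-free Cheeger inequality whenever one step of the walk increases probabilities by a bounded factor. The guarantee is $O(\sqrt\phi+(\delta\phi)^{1/3})$. Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time method improves it by more than a constant factor for $\delta\le1$.

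Several questions remain. A nearly linear implementation would make the method usable on large tensors. We have not determined the optimal dependence on $\delta$ when $\delta$ is large. Finally, uniform teleportation or the structure of symmetric three-mode tensors might permit a better exponent.

## APPENDIX

## A. PROOF OF LEMMA 3.1

Put $B(t)=\sum_ip_i(w_i-t)_+$. For $t\ge0$, let $S_t=\{i:z_i>t\}$. A state with $w_i\le t$ never belongs to $S_t$. For $w_i>t$, the variable $\|Gu_i\|^2$ is exponential with mean $2w_i$, so
$$\pi_i(t):=\Pr(i\in S_t)=1-\exp\Big(-\frac{w_i-t}{2\eta w_i}\Big)\ge\frac12\min\Big\{1,\frac{w_i-t}{2\eta w_i}\Big\}. \tag{9}$$

**The threshold.** If $\{i:w_i>0\}$ has mass at most $2\gamma$, take $t=0$. Otherwise $\sum_ip_i\pi_i(0)>\gamma$, and by continuity we can choose $t>0$ with $\sum_ip_i\pi_i(t)=\gamma$. Put $t'=t/(1-2\eta)\le2t$. By (9), $w_i>t'$ implies $\pi_i(t)\ge1/2$. In either case, then, $\{i:w_i>t'\}$ has mass at most $2\gamma$.

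**The first alternative.** We have $w_i-w_j=d_{ij}-d_{ji}\le d_{ij}$. Hence
$$\int_{t'}^\infty\operatorname{out}(\{w>s\})\,ds\le\sum_{i,j}Q_{ij}(w_i-w_j)_+\le\eta^2\gamma,\qquad\int_{t'}^\infty p(\{w>s\})\,ds=B(t').$$
If $B(t')\ge\eta\gamma$, one of these level sets gives the first alternative. This includes the case $t=0$, since $B(0)=1$.

Assume from now on that $B(t')<\eta\gamma$. Write $S=S_t$ and $\pi_i=\pi_i(t)$, so that $\mathbb E\,p(S)=\gamma$. Since $1\le t'+B(t')$, we have $t\ge3/8$. By (9) and $t'-t=2\eta t'$,
$$\min\{(w_i-t)_+,\ t'-t\}\le4\eta t'\pi_i.$$
Summing with weights $p_i$ gives
$$B(t)\le\eta\gamma+8\eta\gamma t. \tag{10}$$

**One edge.** We claim that
$$\Pr(i\in S,\ j\notin S)\le\frac{d_{ij}/\eta+2(w_i-t)_+}{t}. \tag{11}$$
We may assume $w_i>t$. Write $u_j=cu_i+b$ with $b\perp u_i$. The constraints give $c=1-d_{ij}/w_i\in[0,1]$, and so
$$w_j=c^2w_i+\|b\|^2\ge w_i-2d_{ij}+\|b\|^2.$$
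Let $Y=\|Gu_i\|$ and $\|Gb\|=\|b\|R$, where $R$ is independent of $Y$ and $\mathbb ER^2=2$. Put $a=\sqrt{(w_i-t)/\eta}$. If $i\in S$ and $j\notin S$, then $Y<a$ and $\eta(Y+\|b\|R)^2\ge w_j-t$. Therefore
$$0<a^2-Y^2\le\frac{2d_{ij}}\eta+2a\|b\|R+\|b\|^2\Big(R^2-\frac1\eta\Big).$$
If $R^2\le1/(2\eta)$, maximizing over $\|b\|$ bounds the last two terms by $2\eta a^2R^2$. If $R^2>1/(2\eta)$, then $a^2-Y^2\le a^2\le2\eta a^2R^2$ directly.

Given $R$, the variable $Y^2$ must therefore lie in an interval of length $2d_{ij}/\eta+2\eta a^2R^2$. Its density is at most $1/(2w_i)\le1/(2t)$. Averaging over $R$ proves (11).

Since $\sum_jQ_{ij}=p_i$, inequalities (10) and (11) give
$$\mathbb E\operatorname{out}(S)\le\frac{\eta\gamma+2B(t)}t\le\frac{3\eta\gamma}t+16\eta\gamma\le24\eta\gamma.$$

**The mass.** Fix $i$ with $w_i>t$. By the last constraint of (2), the states $j$ with $\langle u_i,u_j\rangle>w_i/2$ have total mass at most $2\gamma$. For any other $j$ with $w_j>t$, the component $b$ above satisfies
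$$\|b\|^2=w_j-\frac{\langle u_i,u_j\rangle^2}{w_i}\ge w_j-\frac{\langle u_i,u_j\rangle}2\ge\frac{w_j}2.$$
Given $Gu_i$, the vector $Gu_j$ is Gaussian with covariance $\|b\|^2I$. Its probability of lying in a disc centered at the origin is largest when its mean is zero [3]. Thus
$$\Pr(j\in S\mid i\in S)\le1-(1-\pi_j)^2\le2\pi_j.$$
It follows that $\mathbb E\,p(S)^2\le\sum_ip_i\pi_i(2\gamma+2\gamma)=4\gamma^2$.

**The second alternative.** The random variable
$$\Xi=p(S)-\frac{p(S)^2}{8\gamma}-\frac{\operatorname{out}(S)}{96\eta}$$
has mean at least $\gamma/4$ and never exceeds $2\gamma$. It is therefore positive with probability at least $1/8$. When it is positive, $0<p(S)<8\gamma$ and $\operatorname{out}(S)<96\eta\,p(S)$. ∎

## B. PROOF OF PROPOSITION 5.3

Write $\Gamma_\varrho(a,b)=a-E_\varrho(a,b)$. This bivariate normal probability is nondecreasing in $\varrho$ and 1-Lipschitz in each of $a$ and $b$. For a function of independent bits, the *influence* of a bit is the expected variance of the function when only that bit is resampled. We use the following case of [16, Theorem 1.14].

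**Gaussian bound.** *Let $(y_k,y'_k)$, $k=1,\dots,R$, be independent copies of a pair of nonconstant bits with correlation $\varrho\in[0,1)$. For each $\zeta>0$ there is $\tau>0$, depending only on $\zeta$ and the law of the pair, such that*
$$\mathbb E\,F(y)F'(y')\le\Gamma_\varrho(\mathbb EF,\mathbb EF')+\zeta$$
*for all $F,F':\{0,1\}^R\to[0,1]$ whose influences are all at most $\tau$.*

### B.1 The Construction

Fix $\phi'\in(\phi_0,\phi)$ and a rational $\vartheta\in(0,r)$ such that
$$\phi'+\vartheta\delta_0<\phi,\qquad\psi'':=\psi'+\vartheta\delta_0<\psi.$$
We choose small positive rational constants in the order
$$\theta,\ \kappa,\ \mu,\ \zeta,\ q,\ \xi,\ \tau,\ \nu.$$
Each is sufficiently small in terms of the template and the earlier choices. In particular,
$$\mu\le\tfrac14\min_jm_j,\qquad6\zeta<(\psi-\psi'')\mu,\qquad q\le\min\{\theta,\zeta^2\},\qquad\nu\le\kappa.$$
Let $\beta$ be supplied by SSEH for $\nu$, and put $R=\lceil\theta/(q\beta)\rceil$ and $q_j=q\rho^{2j}$.

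Let $H$ be the symmetric transition matrix of an SSEH instance on $V$. We may assume that $\beta|V|$ is an integer and at least 2. Let $K$ be the chain that jumps to a uniform vertex with probability $\kappa$ and otherwise follows $H$.

For $B\in V^R$ and $y\in\{0,1\}^R$, write $B|y$ for the multiset $\{B_k:y_k=1\}$. The states of each level are the multisets of at most $R$ vertices. Level $j$ has mass $m_j$, distributed as $B|y$ with $B$ uniform and independent bits $y_k$ of mean $q_j$.

We specify the flow through joint distributions. Draw $A\in V^R$ uniformly. Obtain $B$ and $B'$ independently from $A$ by applying $K$ in every coordinate. Independently of these, draw independent pairs of bits $(y_k,y'_k)$. A *move* goes from $B|y$ to $B'|y'$. There are two kinds.

- **Within level 0,** with total flow $m_0$. Both bits have mean $q_0$, and $y'_k$ is obtained by resampling $y_k$ with probability $\varepsilon$. Their correlation is $1-\varepsilon$.
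- **From level $j$ to level $j-1$,** with total flow $rm_j$. The bits have means $q_j$ and $q_{j-1}$, and $y_k\le y'_k$. Their squared correlation is $q_j(1-q_{j-1})/(q_{j-1}(1-q_j))\le\rho^2$.

The remaining flow consists of loops. The flow within level 0 is symmetric. A state $i$ in level $j$ receives exactly $c_jp_i$ from level $j+1$, where $c_j=rm_{j+1}/m_j$ and $c_L=0$. So the drift is at most $\delta_0$. Since $R$ is constant, the construction takes polynomial time.

### B.2 The Yes Case

Let $C\subset V$ be the promised set. Let $S^*$ consist of the multisets, in all levels, that meet $C$. Put $\theta'=R\beta q\in[\theta,2\theta]$. The fraction of level $j$ in $S^*$ is $1-(1-\beta q_j)^R$, so
$$\theta'(1-2\theta)\sum_jm_j\rho^{2j}\le p(S^*)\le2\theta.$$

A move leaves $S^*$ only if some $k$ has $y_k=1$ and $B_k\in C$, while $y'_k=0$ or $B'_k\notin C$. The event $y_k=1,\ y'_k=0$ has probability at most $\varepsilon q$ within level 0 and is impossible between levels. Also,
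$$\Pr(B_k\in C,\ B'_k\notin C)\le2(\nu+\kappa)\beta\le4\kappa\beta.$$
A union bound gives $\operatorname{out}(S^*)\le\theta'(m_0\varepsilon+4\kappa)$. The drift bound gives $\operatorname{in}(S^*)\le2\theta(1+\delta_0)$. For small $\theta$ and $\kappa$, it follows that $\phi_p(S^*)\le\phi'$.

### B.3 The No Case

We show that every set $S$, occupying a fraction $a_j$ of the mass of level $j$, satisfies
$$\operatorname{out}(S)\ge\mathcal E(a)-6\zeta. \tag{12}$$
Let $f_{j,B}(y)$ indicate that the state $B|y$ of level $j$ lies in $S$. Put $F_{j,A}(y)=\mathbb E[f_{j,B}(y)\mid A]$. A move from level $j$ to level $j'$ has both ends in $S$ with probability $\mathbb E\,F_{j,A}(y)F_{j',A}(y')$. We check that the Gaussian bound applies for most $A$.

**Means.** Let $O_k$ equal $B_k$ if $y_k=1$, and a blank otherwise. Every function $g$ satisfies
$$\operatorname{Var}\big(\mathbb E[g(O_k)\mid A_k]\big)\le q_j^2\,\mathbb E\,g(B_k)^2\le q_j\,\mathbb E\,g(O_k)^2.$$
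So the maximal correlation of $A_k$ and $O_k$ is at most $\sqrt q$. The maximal correlation between sequences of independent pairs is the largest of the individual ones [23]. Since $f_{j,B}(y)$ is a function of $(O_k)_k$,
$$\mathbb E_A\big|\mathbb E_yF_{j,A}(y)-a_j\big|\le\sqrt q\le\zeta. \tag{13}$$

**Smoothing.** Let $N$ be the averaging operator that resamples each bit with probability $\xi$. In the orthonormal product bases,
$$\mathbb E\,F(y)F'(y')=\sum_{I\subseteq\{1,\dots,R\}}\varrho^{|I|}\hat F(I)\hat F'(I).$$
For $[0,1]$-valued functions, replacing $F,F'$ by $NF,NF'$ changes this by at most $\sup_d\varrho^d(1-(1-\xi)^{2d})$. Choose $\xi$ so that this is at most $\zeta$ for every kind of move. Then choose $\tau$ from the Gaussian bound.

The influence of bit $k$ on $NF$ is
$$I_k(F)=\sum_{I\ni k}(1-\xi)^{2|I|}\hat F(I)^2.$$
It is convex in $F$. For $[0,1]$-valued $F$, we have $I_k(F)\le1$ and $\sum_kI_k(F)\le1/\xi$.

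**Influences.** Fix $j$, and call $A$ *bad* if $I_k(F_{j,A})>\tau$ for some $k$. Define
$$\mathcal L(B)=\{k:I_k(f_{j,B})\ge\tau/2\}.$$
This list has at most $\ell=2/(\xi\tau)$ elements. Because states are multisets, permuting the coordinates of $B$ permutes the list in the same way.

By convexity, $I_k(F_{j,A})>\tau$ implies $\Pr(k\in\mathcal L(B)\mid A)\ge\tau/2$. Therefore
$$\Pr(A\text{ is bad})\le\frac4{\tau^2}\sum_k\mathbb E\big[\Pr(k\in\mathcal L(B)\mid A)^2\big]=\frac{4R}{\tau^2}\,\mathbb E\|Kh\|^2, \tag{14}$$
where
$$h(v)=\Pr\big(1\in\mathcal L(v,B_2,\dots,B_R)\mid A_2,\dots,A_R\big).$$
Norms, means, and inner products on $V$ use the uniform probability measure.

We first bound the mean of $h$, for any $A_2,\dots,A_R$. Let $J\subseteq\{2,\dots,R\}$ be the set of coordinates in which $K$ made a uniform jump. Given $J$, and with $v$ uniform, the coordinates in $J\cup\{1\}$ are exchangeable. Hence
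$$\mathbb E_vh(v)\le\mathbb E\frac\ell{1+|J|}\le\frac\ell{\kappa R}\le M\beta,\qquad M=\Big\lceil\frac{\ell q}{\kappa\theta}\Big\rceil.$$

Next, every $W\subseteq V$ with $|W|\le2M\beta|V|$ satisfies
$$\langle1_W,H1_W\rangle\le8M^2\nu\beta. \tag{15}$$
To see this, enlarge $W$ to size $\beta|V|$ if it is smaller, and take a random subset $W'$ of exactly that size. Each pair of vertices of $W$ lies in $W'$ with probability at least $1/(8M^2)$. The No assumption gives $\langle1_{W'},H1_{W'}\rangle\le\nu\beta$.

Both $h$ and $Hh$ lie in the polytope of functions $V\to[0,1]$ with mean at most $M\beta$. Its vertices are indicator functions. Thus $\langle Hh,Hh\rangle\le\langle1_{W_1},H1_{W_2}\rangle$ for two sets of size at most $M\beta|V|$, and (15) applies to their union. Also $\|Kh\|\le\|Hh\|$, because $Kh$ is a convex combination of $Hh$ and its mean. Now (14) gives
$$\Pr(A\text{ is bad})\le32M^2\nu R\beta/\tau^2.$$
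Since $R\beta\le\theta/q+1$, this is at most $\zeta$ for a choice of $\nu$ that does not depend on $\beta$.

**Combining the estimates.** For a move with correlation $\varrho$, we obtain
$$\mathbb E\,F_{j,A}(y)F_{j',A}(y')\le\Gamma_\varrho(a_j,a_{j'})+6\zeta.$$
Smoothing and the Gaussian bound each contribute $\zeta$. The bad values of $A$ contribute $2\zeta$, and (13) contributes $2\zeta$. Subtracting from $a_j$ and summing over the moves, whose total flow is at most one, proves (12).

By (5) and the choice of $\zeta$, we conclude that in the No case
$$\operatorname{out}(S)>\psi''p(S)\qquad\text{whenever }p(S)\ge\mu\text{ and }a_0\le\tfrac12. \tag{16}$$

### B.4 Making the Chain Reversible

Merging states within a level, by adding their masses and flows, preserves the properties of the flow listed at the end of B.1. Take any chain obtained in this way.

Form an undirected graph by giving weight $\vartheta^jQ_{ik}$ to each edge or loop that leaves a state $i$ of level $j$. Each symmetric pair within level 0 is counted once. A state $i$ of level $j$ then has degree $\vartheta^jp_i(1+\vartheta c_j)$.

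The walk on this graph is reversible. It follows the given chain with probability $1/(1+\vartheta c_j)$, and otherwise moves to level $j+1$. Keeping the same $p$, every biased conductance changes by at most $\vartheta\delta_0$.

The reverse moves send at most $\vartheta p_i$ into a state $i$ of level $j\ge1$, and nothing into level 0. The total flow into such a state is at most $(1-r+c_j+\vartheta)p_i$. Since $\vartheta<r$, the drift remains at most $\delta_0$.

### B.5 Deciding the Instance

Suppose that an algorithm $\mathcal A$ achieves $(\phi,\psi')$. Its output may have a side too light for (16), so we call it repeatedly.

In each level choose an *anchor*. This is a single state of mass at least $\mu$ if there is one, and otherwise a set of states with mass in $[\mu,2\mu)$. Start with $U=\varnothing$ and repeat the following steps.

1. In each level, merge the anchor and the part of $U$ in that level into one state. Apply B.4 and run $\mathcal A$ polynomially many times. Answer No if no run returns a cut with biased conductance at most $\psi'$.
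2. View a successful output as a cut of the original chain, where its biased conductance is at most $\psi''$. If both sides have mass at least $\mu$, answer Yes.
3. Otherwise the light side avoids the anchors and $U$. Add it to $U$. If now $p(U)\ge\mu$, answer Yes.

The set $U$ grows in every round that does not stop, so the procedure takes polynomial time.

In the Yes case, changing $S^*$ on a set of mass at most $(2L+3)\mu$ gives a cut that splits no merged state. Each of its two flows changes by at most $(2+\delta_0)(2L+3)\mu$. By B.2, both sides of $S^*$ have mass bounded below independently of $\mu$. For small $\mu$, every input to $\mathcal A$ therefore has $\phi_{opt}\le\phi$, and the procedure answers Yes with high probability.

In the No case, the procedure never answers Yes. At step 2, one side of the cut would have $a_0\le1/2$ and would violate (16). At step 3, $U$ is a disjoint union of sets with exit probability at most $\psi''$, so $\operatorname{out}(U)\le\psi''p(U)$. Since $\mu\le p(U)<2\mu\le m_0/2$, it would also violate (16).

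Thus $\mathcal A$ places an NP-hard problem in BPP, contrary to assumption. ∎
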